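# Universal Knowledge-Seeking Agents Do Not Procrastinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an undiscounted knowledge-seeking agent will postpone an experiment. In a class of two environments the delay can be unbounded, and then no optimal policy exists. We show that the class of all computable environments, with a complexity prior of finite entropy, imposes deadlines that all sufficiently good policies respect. Consequently the undiscounted KL-KSA of Orseau, Lattimore and Hutter has an exactly optimal policy, for every reference machine. The condition on the prior is sharp. Existence can fail only if every modulus of convergence of the entropy series computes the second Turing jump, and it does fail for a prior with a modulus of exactly that degree. The same method shows that the undiscounted intelligence measure of Legg and Hutter attains its supremum.

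**Keywords:** Universal artificial intelligence; exploration; infinite horizon; algorithmic information theory; Turing degrees.

## 1 Introduction

A scientist who expects to live for ever has a reason never to run an experiment, since next year's instruments will be better. Each postponement improves the plan, but the limit of the improved plans learns nothing. This difficulty is familiar from undiscounted dynamic programming [Bla67]. Hutter called it the laziness of immortal agents and remarked that it might also affect the universal agent [Hut07].

The usual remedy is to make the value continuous in the policy. Lattimore and Hutter [LH14] obtain optimal policies from summable discounting, and Wyeth and Hutter [WH25] from continuous utility functions. Legg and Hutter [LH06] drop discounting from their intelligence measure and bound the total reward instead. They describe AIXI as its maximiser, but do not discuss whether the supremum is attained.

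In 2013, Orseau, Lattimore and Hutter defined KL-KSA, which maximises expected information gain about its environment [OLH13]. They proved that it learns to predict off-policy, provided an optimal policy exists. They also gave two environments for which no optimal undiscounted policy exists, observed that a third environment repairs the example, and left the universal class undecided. This left a choice between a myopic agent and an approximately optimal one that may stop exploring. Later treatments use finite horizons [Lei16] or study undiscounted maximisers in particular classes [VGB26].

We ask whether the universal class itself limits the agent's patience. Fix an event that can be recognised when it happens, such as the performance of an experiment. Can better and better policies make it happen later and later?

They cannot, even though the value is discontinuous. The reason is an asymmetry between earliness and lateness. A computable environment may respond to an event long after it happened. It can therefore favour events that met a deadline while it is still revising that deadline. To favour only the events after the deadline, it would have to know that the revisions had ended.

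Perturbing an objective so that it attains its supremum is the idea behind Ekeland's variational principle [Eke74]. Here the perturbation turns out to be part of the objective already. We find it by a stage construction of the kind used in computability theory [Soa87].

After fixing notation (Section 2), we prove that deadlines exist and deduce the existence of optimal policies (Section 3). We then examine the condition on the prior (Section 4), turn to examples and rewards (Section 5), and conclude (Section 6).

## 2 Notation

**Environments and policies.** The action set $\mathcal A$ and observation set $\mathcal O$ are finite and contain $0$ and $1$. Histories are strings over $\mathcal H:=\mathcal A\times\mathcal O$. An environment $\nu$ gives a probability distribution $\nu(\cdot|ha)$ on $\mathcal O$ for each history $h$ and action $a$. Policies are maps $\pi:\mathcal H^*\to\mathcal A$, and they form a compact metrisable space under pointwise convergence. A *plan of depth $n$* is the restriction of a policy to histories shorter than $n$. We write $P^\pi_\nu$ and $\mathbb E^\pi_\nu$ for the induced measure and expectation. Logarithms are binary.

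**Computability.** Number the programs $1,2,\dots$, and let $\mathcal M$ be the class of all environments whose conditional probabilities are uniformly computable reals. For $\nu\in\mathcal M$, let $e(\nu)$ be its least index and $K(\nu)$ the least prefix complexity of any of its indices. The $j$th computably enumerable (c.e.) set is $W_j$. The halting problem is $\emptyset'$, and its jump $\emptyset''$ is Turing equivalent to $\{j:W_j\text{ is finite}\}$ [Soa87]. A stopping time $\tau:\mathcal H^\infty\to\{1,2,\dots,\infty\}$ is *computable* if "$\tau\le n$" is decidable from $h_{1:n}$.

**Priors.** A prior $w$ gives positive weight to every $\nu\in\mathcal M$ and has total mass one. Its entropy is $\mathrm{Ent}(w):=\sum_\nu w_\nu\log(1/w_\nu)$. We also use weight vectors $u\ge0$ with mass $0<|u|\le1$. Their mixture is $P^\pi_u:=|u|^{-1}\sum_\nu u_\nu P^\pi_\nu$, with predictions $\xi_u(\cdot|ha)$ and posterior $u_\nu(h)$. The unit mass at $\nu$ is $\mathbf 1_\nu$. We put $\phi(x):=x\log(4/x)$, which is increasing and subadditive on $[0,1]$.

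**Values.** Let $D$ be the KL divergence, the Hellinger distance $\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ or the Square distance $\sum_o(P(o)-Q(o))^2$. These are the three distances of [OLH13] that are bounded by KL. For every $o$ they satisfy

$$(P(o)-Q(o))^2\le D(P\|Q)\le \mathrm{KL}(P\|Q).\tag{1}$$

The undiscounted value of the first $n$ steps is

$$V^\pi_n(u):=\sum_\nu u_\nu\sum_{t=1}^n\mathbb E^\pi_\nu\, D\big(\nu(\cdot|h_{<t}a_t)\,\big\|\,\xi_u(\cdot|h_{<t}a_t)\big).\tag{2}$$

We write $V^\pi_n:=V^\pi_n(w)$ and $V^*:=\sup_\pi V^\pi_\infty$. A policy is *$\delta$-optimal* if $V^\pi_\infty\ge V^*-\delta$, and *optimal* if this holds with $\delta=0$. For any countable class and prior, $V^*\le\mathrm{Ent}(w)$ [OLH13, Thm. 3]. When $D=\mathrm{KL}$, the chain rule gives

$$V^\pi_n(u)=\sum_\nu u_\nu\mathrm{KL}_n(P^\pi_\nu\|P^\pi_u)=\min_Q\sum_\nu u_\nu \mathrm{KL}_n(P^\pi_\nu\|Q),\tag{3}$$

where $\mathrm{KL}_n$ is the divergence between distributions on $\mathcal H^n$.

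## 3 Deadlines for Knowledge-Seeking Agents

**Tame priors.** We need only one assumption on the prior.

**Definition 1.** *A function $f:\mathbb N\to\mathbb N$ is a modulus of $w$ if*

$$\sum_{\nu:\,e(\nu)>f(k)}\phi(w_\nu)\le2^{-k}\quad\text{for all }k.$$

*A prior is tame if it has a modulus that does not compute $\emptyset''$.*

A prior has a modulus exactly when its entropy is finite. Section 4 shows that the finite-entropy priors proposed in [OLH13] are tame.

**Theorem 2 (Deadlines).** *Let $w$ be tame, $\mu\in\mathcal M$, and $\tau$ a computable stopping time. For every $\eta>0$ there are $N\in\mathbb N$ and $\delta>0$ such that every $\delta$-optimal policy satisfies*

$$\boxed{P^\pi_\mu(N<\tau<\infty)\le\eta.}\tag{4}$$

The proof uses two properties of the value. We state them abstractly so that they also apply to rewards. An *objective* is a bounded family of numbers $V^\pi_n\ge0$ that is non-decreasing in $n$, where $V^\pi_n$ depends only on the depth-$n$ plan of $\pi$.

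**Definition 3.** *A program $g$ is $j$-accurate if, for every $n$ and every plan $\pi$ of depth $n$, it outputs a rational $g(\pi,n)$ within $16^{-j}$ of $V^\pi_n$. The objective is guessable if there are finite lists of programs $G(m,j)$, computable from $(m,j)$, and a function $F$ that does not compute $\emptyset''$, such that $G(m,j)$ contains a $j$-accurate program whenever $m\ge F(j)$.*

The other programs in a list may be wrong or fail to halt.

**Definition 4.** *A schedule is a computable rational function $p(t,s)\ge0$ that vanishes for $t>s$, including $t=\infty$, and satisfies $\sum_sp(t,s)\le\frac12$ for all $t$. An objective is responsive to $(\mu,\tau)$ if for every schedule there is a $c>0$ such that*

$$V^\pi_{s+1}-V^\pi_s\ge c\,\mathbb E^\pi_\mu\big[p(\tau,s)^2\big]\quad\text{for all }\pi\text{ and }s.\tag{5}$$

One may think of $p(t,s)$ as a bonus, paid after step $s$, for an event that happened at step $t$.

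**Lemma 5.** *Let $\mu$ and $\tau$ be computable. If an objective is guessable and responsive to $(\mu,\tau)$, then the conclusion of Theorem 2 holds for it.*

*Proof.* Let $L$ be an integer bound on the objective and put $\theta_j:=16^{-j}$. A *request* is a tuple $(j,g,q,l,n,\pi)$ with the following properties.

- $j\ge1$, and $g\in G(m,j)$ for some $m\in W_j$.
- $q$ is a multiple of $\theta_j$ in $[-1,L]$.
- $0\le l<n$, and $\pi$ is a plan of depth $n$.
- $g(\pi,n)$ halts with output greater than $q$.
- $P^\pi_\mu(l<\tau\le n)>2^{-j}$.

The set of requests is c.e. Fix a computable listing that shows at most one request at each stage $s=1,2,\dots$ and shows every request infinitely often.

We construct a schedule while keeping a deadline $N_j$ for each $j$, initially zero. The request shown at stage $s$ is *granted* if $n\le s$, if $l$ is the current value of $N_j$, and if no request with the same triple $(j,g,q)$ has been granted before. In that case we set

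$$p(t,s):=2^{-j-1}\quad\text{for }l<t\le n,\qquad\text{and}\qquad N_j:=n.$$

All other values of $p$ are zero. For fixed $j$ the intervals $(l,n]$ of granted requests are disjoint, so $\sum_sp(t,s)\le\sum_{j\ge1}2^{-j-1}=\frac12$. Thus $p$ is a schedule. Let $c$ be its constant in (5).

By Lemma 15 in the Appendix, there are infinitely many $j$ for which $W_j$ is finite and contains some $m\ge F(j)$. Choose one so large that

$$2^{-j}\le\eta\qquad\text{and}\qquad\delta:=\tfrac c4\,8^{-j}-4\cdot16^{-j}>0,$$

and let $g\in G(m,j)$ be $j$-accurate. Since $W_j$ is finite, only finitely many triples begin with $j$. Hence $N_j$ reaches a final value $N$.

Suppose that $P^\pi_\mu(N<\tau<\infty)>2^{-j}$. We show that $\pi$ is not $\delta$-optimal. Let $q$ be the multiple of $\theta_j$ with

$$V^\pi_\infty-3\theta_j\le q<V^\pi_\infty-2\theta_j .$$

For large $n$ we have $g(\pi,n)>q$ and $P^\pi_\mu(N<\tau\le n)>2^{-j}$, so $(j,g,q,N,n,\pi)$ is a request. It is shown at arbitrarily late stages. It is refused at those stages, because granting it would move the deadline beyond $N$. The only possible reason for refusal is that some request $(j,g,q,l',n',\pi')$ has already been granted, say at stage $s$. Extend the plan $\pi'$ to a policy in any way. Then

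$$V^*\overset{(a)}\ge V^{\pi'}_s+c\,\mathbb E^{\pi'}_\mu\big[p(\tau,s)^2\big]\overset{(b)}\ge V^{\pi'}_{n'}+\tfrac c4\,8^{-j}\overset{(c)}>q-\theta_j+\tfrac c4\,8^{-j}\overset{(d)}\ge V^\pi_\infty+\delta,$$

where (a) is (5), (b) holds because $n'\le s$ and $p(\tau,s)=2^{-j-1}$ with probability greater than $2^{-j}$, (c) because $g$ is accurate and $g(\pi',n')>q$, and (d) by the choices of $q$ and $\delta$. ■

**Lemma 6.** *If $w$ is tame, with $f$ a modulus that does not compute $\emptyset''$, then the value (2) is guessable with an $F$ computable from $f$.*

*Proof.* Put $k:=8j+k_0$ and $F(j):=f(k)$, where the constant $k_0$ is chosen below. Given $(m,j)$, compute a power of two $d$ with $m\phi(1/d)\le2^{-k}$. Consider the non-zero vectors in $\{0,1/d,\dots,1\}^m$ of mass at most one. For each of them, let $G(m,j)$ contain the program that reads entry $e$ as the weight of program $e$, discards zero entries, and tries to evaluate (2) to within $16^{-j}/2$.

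Suppose $m\ge f(k)$. One of these vectors has $\lfloor dw_\nu\rfloor/d$ in position $e(\nu)$ whenever $e(\nu)\le m$, and zero elsewhere. The corresponding $u\le w$ satisfies

$$\kappa:=\sum_\nu\phi(w_\nu-u_\nu)\le2^{1-k}.$$

Let $\lambda$ be the environment with uniformly random observations. Choose $k_0$ so large that, for all $j$, this bound implies $\kappa<\phi(w_\lambda)$ and $\kappa+2\sqrt{\kappa\,\mathrm{Ent}(w)}\le16^{-j}/2$. The first inequality gives $u_\lambda>0$. All mixture predictions are then positive, so the evaluation of (2) halts. The second inequality and Lemma 14 in the Appendix show that the program is $j$-accurate. ■

**Lemma 7.** *For every prior of finite entropy, the value (2) is responsive to every computable pair $(\mu,\tau)$.*

*Proof.* Let $p$ be a schedule. A history $h$ of length $s$ determines $p(\tau,s)$, which we denote by $p_h$. For each $ha$, compute an observation $o(ha)$ with $\mu(o(ha)|ha)\le\frac23$, and define

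$$\rho(o|ha):=(1-p_h)\,\mu(o|ha)+p_h\,[\![o=o(ha)]\!].$$

Then $\rho\in\mathcal M$. If $\rho=\mu$, every $p_h$ is zero and (5) is trivial, so assume $\rho\ne\mu$.

Along any history the numbers $p_h$ sum to at most $\frac12$, which gives $P^\pi_\rho(h)\ge\frac12P^\pi_\mu(h)$. The two environments differ by at least $p_h/3$ on $o(ha)$. By (1), every distribution $Q$ therefore satisfies

$$D(\mu(\cdot|ha)\|Q)+D(\rho(\cdot|ha)\|Q)\ge p_h^2/18 .$$

Keeping only the terms of $\mu$ and $\rho$ in step $s+1$ of (2) yields (5) with $c=\min\{w_\mu,w_\rho\}/36$. ■

*Proof of Theorem 2.* Combine Lemmas 5, 6 and 7. ■

**Existence of optimal policies.** Deadlines for individual events yield a deadline for the information gain as a whole.

**Theorem 8 (Common horizon).** *Let $w$ be tame. For every $\eta>0$ there are $N$ and $\delta>0$ such that every $\delta$-optimal policy satisfies $V^\pi_N\ge V^*-\eta$.*

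*Proof.* It suffices to prove the bound with $7\eta$ for rational $\eta$. As in Lemma 6, choose a rational $u\le w$ with finite support $S\ni\lambda$ such that $|V^\pi_n(u)-V^\pi_n|\le\eta$ for all $\pi$ and $n$. Put

$$x_t:=\sum_{\nu\in S}u_\nu(h_{<t})\,D\big(\nu(\cdot|h_{<t}a_t)\|\xi_u(\cdot|h_{<t}a_t)\big),$$

so that $V^\pi_n(u)=|u|\,\mathbb E^\pi_u\sum_{t\le n}x_t$. The entropy bound, applied to the posterior, gives $\mathbb E^\pi_u[\sum_{t\ge n}x_t\mid h_{<n}]\le B:=\log|S|$. Given $\pi$, the number $x_n$ is determined by $h_{<n}$. Therefore

$$\mathbb E^\pi_u\Big(\sum_tx_t\Big)^2\le2\,\mathbb E^\pi_u\sum_nx_n\sum_{t\ge n}x_t\le2B^2.\tag{6}$$

From $h_{<t}a_t$ compute a rational $y_t\ge0$ with $x_t-\eta2^{-t}\le y_t\le x_t$. Let $Y_n:=\sum_{t\le n}y_t$. The stopping times $\tau_k:=\min\{n:Y_n\ge k\eta\}$ are computable. Fix a positive integer $M\ge2B^2/\eta^2$. For every $N$,

$$\sum_{t>N}y_t\le\eta+\eta\sum_{k=1}^M[\![N<\tau_k<\infty]\!]+\frac{Y_\infty^2}{M\eta}.\tag{7}$$

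Indeed, if $Y_\infty\ge M\eta$, then the last term suffices. Otherwise the open interval $(Y_N,Y_\infty)$ contains at least $(Y_\infty-Y_N)/\eta-1$ multiples $k\eta$, and each has $1\le k\le M$ and $N<\tau_k<\infty$.

Apply Theorem 2 with tolerance $1/M$ to the finitely many pairs $(\nu,\tau_k)$ with $\nu\in S$ and $k\le M$. Take the largest $N$, and a $\delta\le\eta$ that works for all pairs. For $\delta$-optimal $\pi$,

$$V^*-V^\pi_N\overset{(a)}\le3\eta+V^\pi_\infty(u)-V^\pi_N(u)\overset{(b)}\le4\eta+\mathbb E^\pi_u\sum_{t>N}y_t\overset{(c)}\le7\eta,$$

where (a) uses the choices of $\delta$ and $u$, (b) the choice of $y_t$, and (c) combines (4), (6) and (7). ■

**Theorem 9 (Existence).** *Let $w$ be tame. If $V^{\pi_i}_\infty\to V^*$, then every limit point of $(\pi_i)$ is optimal. In particular, an optimal undiscounted policy $\pi^*$ exists. Moreover, for every $t$ there is a $\delta>0$ such that each $\delta$-optimal policy has the same depth-$t$ plan as some optimal policy.*

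*Proof.* Pass to a subsequence converging to $\pi$. Given $\eta$, take $N$ and $\delta$ from Theorem 8. For large $i$, the policy $\pi_i$ is $\delta$-optimal and has the same depth-$N$ plan as $\pi$. Hence $V^\pi_\infty\ge V^{\pi_i}_N\ge V^*-\eta$. As $\eta$ is arbitrary, $\pi$ is optimal. Limit points exist by compactness. If the last claim failed, a sequence of counterexamples with $\delta\to0$ would have no optimal limit point. ■

The theorem also describes far-sighted discounted agents. Let $\pi_i$ be optimal for a discount vector $\gamma^i:\mathbb N\to[0,1]$, where $\gamma^i_t\to1$ for each $t$. The undiscounted value of $\pi_i$ is at least the $\gamma^i$-discounted value of $\pi^*$, which tends to $V^*$. So for large $i$, the first $t$ steps of $\pi_i$ are exactly optimal for the undiscounted problem. This resembles a forecast horizon in operations research [BS88].

**Learning.** Theorem 7 of [OLH13] assumes that $\pi^*$ exists. Without discounting it states that, for every $\mu\in\mathcal M$,

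$$\lim_{n\to\infty}\mathbb E^{\pi^*}_\mu\sup_\pi\mathbb E^\pi_\mu\Big[\sum_{t>n}D\big(\mu(\cdot|h_{<t}a_t)\|\xi_w(\cdot|h_{<t}a_t)\big)\,\Big|\,h_{1:n}\Big]=0,$$

where $\pi$ ranges over the policies consistent with $h_{1:n}$. By Theorem 9, this now holds for every tame prior. We can also bound the delay of any experiment that remains available.

**Corollary 10.** *Let $w$ be tame, let $\mu$ and $\tau$ be computable, and let $\alpha>0$. Suppose that after every history on which $\tau$ has not occurred, some policy makes $\tau$ finite with $\mu$-probability at least $\alpha$. Then for every $\eta>0$ there are $N$ and $\delta>0$ such that $P^\pi_\mu(\tau>N)\le\eta$ for all $\delta$-optimal $\pi$.*

*Proof.* Apply Lemma 7 to $p(t,s):=\frac12[\![t=s]\!]$. Let $\pi'$ follow $\pi$ for $N$ steps and then try to bring about $\tau$. Summing (5) for $\pi'$ over $s>N$ gives

$$V^*\ge V^\pi_N+\tfrac{c\alpha}4\,P^\pi_\mu(\tau>N).$$

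Now use Theorem 8 with tolerance $c\alpha\eta/4$. ■

Thus $\pi^*$ almost surely performs every such experiment, however long its preparation takes. This includes entering a recognisable trap that stays reachable, a cost of thorough exploration studied in [CCH21].

## 4 Choosing $w$

The prior $2^{-K(\nu)}$ has infinite undiscounted KL value, and [OLH13] proposes $2^{-(1+\varepsilon)K(\nu)}$ in its place. The next result covers that prior after normalisation, as well as a choice without the parameter $\varepsilon$.

**Proposition 11.** *If $w_\nu=O(2^{-K(\nu)}/K(\nu))$, then $w$ has a modulus computable from $\emptyset'$, and so is tame.*

*Proof.* There is an integer $C$ with $\phi(w_\nu)\le C2^{-K(\nu)}$. Distinct environments have distinct indices, so

$$\sum_{e(\nu)>m}\phi(w_\nu)\le C\sum_{e>m}2^{-K(e)}.$$

The right side tends to zero and is lower semicomputable uniformly in $m$. Hence $\emptyset'$ can find an $m$ at which it is at most $2^{-k}$. ■

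The choice $w_\nu\propto2^{-K(\nu)}/K(\nu)$ is natural, for a simple reason that may be folklore. Let $v$ be any lower semicomputable weighting of programs with mass at most one and finite entropy. Then $\phi(v_e)$ is lower semicomputable and summable, so it is $O(2^{-K(e)})$ by the coding theorem [LV08]. This gives $\log(1/v_e)\ge K(e)-O(1)$, and then $v_e=O(2^{-K(e)}/K(e))$. So $2^{-K}/K$ dominates every such weighting.

Many properties of universal priors follow from dominance alone. Theorem 9 does not, and the degree in Definition 1 is exact.

**Theorem 12.** *Let $D=\mathrm{KL}$, and let $v$ be a prior with a modulus computable from $\emptyset'$. There are $\alpha>0$ and a prior $w\ge\alpha v$, with a modulus computable from $\emptyset''$, for which no policy is optimal.*

*Proof.* Let $\zeta$ always output $0$. Let $\sigma_T$ do the same, except that it answers the first non-zero action with $1$ if that action is taken at time $T$ or later. Let $t(\pi)\le\infty$ be the time of the first non-zero action of $\pi$ in $\zeta$. Choose $\alpha$ so small that $\beta:=\frac13-\alpha>\frac14$ and $\sum_\nu\phi(\alpha v_\nu)<\frac14$. Define

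$$u:=\tfrac23\mathbf 1_\zeta+\beta\mathbf 1_{\sigma_1},\qquad w':=u+\alpha v,\qquad b_t:=\sup_{t(\pi)=t}V^\pi_\infty(w'),\qquad b:=\limsup_{t\to\infty}b_t .$$

The value $V^\pi_\infty(u)$ is zero if $t(\pi)=\infty$. Otherwise it equals a constant $A$ with $\frac14<\beta\log3\le A\le1$. Lemma 14 gives $A\le b_t\le A+\frac14$ for all finite $t$.

We next use $\emptyset''$ to compute $1=T_0<T_1<\cdots$ such that

$$b_t<b+\beta2^{-j}\quad\text{for all }t\ge T_j.\tag{8}$$

For $j=0$ this has just been shown. For $j\ge1$, apply Lemma 6 to $w'$, which has a modulus computable from $\emptyset'$, and put $\theta:=16^{-j-1}$. For each $g\in G(F(j+1),j+1)$ and each multiple $q$ of $\theta$ in $[0,2]$, consider the c.e. set

$$Z_{g,q}:=\{t: g(\pi,n)\text{ halts with output}>q\text{ for some plan }\pi\text{ of depth }n\ge t\text{ with }t(\pi)=t\}.$$

Using $\emptyset''$, find $T_j>T_{j-1}$ exceeding every element of those sets $Z_{g,q}$ that are finite. Take $g$ accurate and $q\in(b+\theta,b+2\theta]$. Every $t\in Z_{g,q}$ has $b_t>q-\theta>b$, so this set is finite. For $t\ge T_j$ it follows that $b_t\le q+\theta\le b+3\theta$, which proves (8).

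Now let

$$w:=\tfrac23\mathbf 1_\zeta+\beta\sum_{j\ge1}2^{-j}\mathbf 1_{\sigma_{T_j}}+\alpha v .$$

By subadditivity of $\phi$, a modulus of $w$ can be computed from $(T_j)$ and a modulus of $v$.

Suppose $T_j\le t(\pi)<T_{j+1}$, and put $r:=\beta2^{-j}$. Under $\pi$, the environment $\sigma_{T_i}$ induces the same measure as $\sigma_1$ when $i\le j$, and the same measure as $\zeta$ when $i>j$. By (3),

$$V^\pi_n(w)=V^\pi_n(w'-r\mathbf 1_{\sigma_1}+r\mathbf 1_\zeta).$$

For $n\ge t(\pi)$, the mixture $P^\pi_{w'}$ gives probability at least $\frac23$ to the history produced by $\zeta$, and hence at most $\frac13$ to the one produced by $\sigma_1$. Therefore

$$V^\pi_n(w')-\phi(r)\overset{(a)}\le V^\pi_n(w)\overset{(b)}\le V^\pi_n(w')-r\log3+r\log\tfrac32=V^\pi_n(w')-r,$$

where (a) follows by dropping $r\mathbf 1_\zeta$ in the minimum (3) and applying Lemma 14, and (b) by taking $Q=P^\pi_{w'}$ in (3).

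Letting $t(\pi)$ grow in (a) shows that $\sup_\pi V^\pi_\infty(w)\ge b$. By (b) and (8), every policy with $t(\pi)<\infty$ has value less than $b$. A policy with $t(\pi)=\infty$ has $V^\pi_\infty(w)=V^\pi_\infty(w')<\frac14<b$. ■

**Table 1.** The undiscounted agent on $\mathcal M$, for $D=\mathrm{KL}$.

| Prior | $V^*<\infty$ | $\pi^*$ exists |
|---|---|---|
| proportional to $2^{-(1+\varepsilon)K}$ | yes | yes |
| proportional to $2^{-K}/K$ | yes | yes |
| has a modulus that does not compute $\emptyset''$ | yes | yes |
| has a modulus computable from $\emptyset''$ | yes | not always |

## 5 Examples and Rewards

**Waiting for a better instrument.** Take two computable environments that can be told apart only by the first non-zero action, and more reliably the later it is taken, as in [OLH13, Sec. 5]. On this pair no policy is optimal. Now give the pair any fraction of the prior mass short of one, and spread the rest in proportion to $2^{-K}/K$. Proposition 11 applies, so an optimal policy exists. By Corollary 10, all sufficiently good policies act before a common deadline with high probability.

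The value remains discontinuous. Let $\pi$ always take action $0$, and let $\pi_n$ depart from it at step $n$. Then $\pi_n\to\pi$. Applying Lemma 7 to the time of the first non-zero action, with the schedule of Corollary 10, gives $V^{\pi_n}_\infty\ge V^\pi_{n-1}+c/4$. So the continuity arguments of [LH14, WH25] do not apply.

**The size of the horizon.** Let $\nu_e$ output $0$, except for a single $1$ at the step when program $e$ halts. At that step every policy gains at least $\frac12\min\{w_\zeta,w_{\nu_e}\}$, by (1). For smaller $\eta$, the horizon in Theorem 8 is at least the running time of $e$. Under either complexity prior in Table 1 these weights have computable lower bounds, so the horizon has no computable upper bound in terms of $\eta$.

**Universal intelligence.** Following [LH06], let each observation in the finite set $\mathcal O$ carry a rational reward in $[0,1]$. Let $o_0$ have reward zero, and let $o_1$ have the least positive reward $r_1$. Let $\mathcal E\subseteq\mathcal M$ consist of the environments whose total reward cannot exceed one under any policy. Define

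$$\Upsilon^\pi_n:=\sum_{\nu\in\mathcal E}w_\nu\,\mathbb E^\pi_\nu\sum_{t\le n}\mathrm{reward}(o_t),\qquad 0<w_\nu=O(2^{-K(\nu)}).$$

For $w_\nu=2^{-K(\nu)}$, the limit $\Upsilon^\pi_\infty$ is the intelligence of $\pi$. In [LH06] the environment moves first, which makes no difference below.

**Theorem 13.** *The supremum of $\Upsilon^\pi_\infty$ is attained by every limit point of every maximising sequence.*

*Proof.* Replacing $w$ by $u\le w$ changes $\Upsilon^\pi_n$ by at most $\sum_\nu(w_\nu-u_\nu)$. The tail bound in Proposition 11 and the rounding in Lemma 6 therefore show that $\Upsilon$ is guessable.

Let $\mu\in\mathcal E$, let $\tau_k$ be the time of the $k$th positive reward, and let $p$ be a schedule. Consider the process that simulates $\mu$ until the $k$th positive reward is generated, at time $t$ say, and suppresses that observation. From step $t$ on it outputs $o_0$, except that with probability $p(t,s)$ it outputs $o_1$ at step $s+1$. These exceptions are mutually exclusive. The process pays no more than it suppressed, so its total reward is at most one.

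Let $\rho$ be the equal mixture of this process and the one that picks uniformly among the observations keeping the total reward at most one. Given the actions, every history with total reward at most one has a positive computable probability under $\rho$. Its conditionals are therefore computable on those histories, and on all others we let it output $o_0$. Thus $\rho\in\mathcal E$.

Under any policy, the suppression time has the law of $\tau_k$ under $P^\pi_\mu$. Hence

$$\Upsilon^\pi_{s+1}-\Upsilon^\pi_s\ge\tfrac12w_\rho r_1\,\mathbb E^\pi_\mu\big[p(\tau_k,s)\big].$$

Since $p\ge p^2$, the objective is responsive to $(\mu,\tau_k)$, and Lemma 5 applies.

The expected reward in $\mu$ after step $N$ is at most $\sum_{k\le1/r_1}P^\pi_\mu(N<\tau_k<\infty)$. Applying Lemma 5 to finitely many $\mu$ that carry almost all the weight gives the conclusion of Theorem 8 for $\Upsilon$. The proof of Theorem 9 then applies unchanged. ■

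A stochastic policy is a mixture of deterministic ones, so the maximum is also a maximum over stochastic policies.

## 6 Conclusion

The class of all computable environments limits an agent's patience without any discounting. For each recognisable event it contains an environment that makes excessive delay suboptimal, and a prior can override this only if all its moduli compute $\emptyset''$. With the prior $2^{-K}/K$ we obtain an exactly optimal knowledge-seeking agent that needs no discount vector, no tolerance $\delta$ and no exponent $\varepsilon$.

Our environments are proper probability measures, as in the definitions of [OLH13]. We have not treated lower semicomputable semimeasures. There the information gain depends on how missing mass is interpreted, and an environment may terminate before a delayed bonus can be paid. Whether that larger class also imposes deadlines is open, as is the precise growth of the horizon in Theorem 8.

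## A Technical Results

**Lemma 14.** *Let $w$ be a prior of finite entropy, let $0\ne u\le w$, and put $\kappa:=\sum_\nu\phi(w_\nu-u_\nu)$. For all $\pi$ and $n$,*

$$|V^\pi_n(w)-V^\pi_n(u)|\le\kappa+2\sqrt{\kappa\,\mathrm{Ent}(w)}.$$

*If $D=\mathrm{KL}$, then $0\le V^\pi_n(w)-V^\pi_n(u)\le\kappa$.*

*Proof.* Let $r:=w-u$. Split the outer sum in $V^\pi_n(w)$ as $A+R$, where $A$ carries the weights $u$ and $R$ carries the weights $r$. Put $J:=|u|\,\mathrm{KL}_n(P^\pi_u\|P^\pi_w)$. We have $P^\pi_w\ge r_\nu P^\pi_\nu$ and $P^\pi_w\ge|u|P^\pi_u$. With (1) and the chain rule, these give

$$0\le R\le\sum_\nu r_\nu\log\frac1{r_\nu},\qquad0\le J\le|u|\log\frac1{|u|}\le2|r|.$$

So $R+J\le\kappa$. For KL we have $A=V^\pi_n(u)+J$, which proves the second claim.

For the other two distances, $\sqrt D$ is a metric. Apply Minkowski's inequality with respect to the measure $u_\nu P^\pi_\nu(h)$ on pairs $(\nu,h)$ with $h$ shorter than $n$. This gives

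$$\Big(\sqrt A-\sqrt{V^\pi_n(u)}\Big)^2\le|u|\sum_{t=1}^n\mathbb E^\pi_u\,D\big(\xi_u(\cdot|h_{<t}a_t)\|\xi_w(\cdot|h_{<t}a_t)\big)\le J.$$

Hence $|A-V^\pi_n(u)|\le J+2\sqrt{JA}$. The first claim follows from $A\le\mathrm{Ent}(w)$. ■

The last lemma is a standard domination argument.

**Lemma 15.** *If $F$ does not compute $\emptyset''$, then for infinitely many $j$ the set $W_j$ is finite and contains a number $m\ge F(j)$.*

*Proof.* Suppose not. After changing finitely many values of $F$, we may assume that $F(j)$ exceeds every element of $W_j$ whenever $W_j$ is finite. Given a program, we can compute a $j$ such that $W_j$ consists of its running time if it halts and is empty otherwise. So $F$ computes $\emptyset'$. Furthermore, $W_j$ is infinite exactly when it contains some $m\ge F(j)$, and this can be decided from $F$ and $\emptyset'$. Thus $F$ computes $\emptyset''$, a contradiction. ■
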